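# Optimal Presorting for Admissible Bounds in Orthogonal Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound rule learners are fast because they sort the data once per boosting round and then bound each search node by a linear scan. For the classical boosting objectives, one order and its reverse give the best possible bound. For orthogonal gradient boosting, the same scan is a heuristic with no known guarantee. We ask how many presortings this objective needs once $k$ rules have been selected. We first show that, for fixed $k$, the existing search loses a worst-case factor of $\Theta(n^{1/4})$ on $n$ data points. We then show that $2^k$ orders are necessary, and $2^{k+1}$ sufficient, for a bound whose quality is independent of $n$. If scans may remove points as well as add them, the number needed for a $(1+\delta)$-tight admissible bound is $(\Theta(1)/\delta)^{k/2}$. Under the exponential time hypothesis, no method of approximating the best bound avoids the exponential dependence on $k$.

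## 1 Introduction

**Orthogonal gradient boosting** (Yang et al., 2024) fits an additive rule ensemble $f=\beta_0+\sum_j\beta_jq_j$, where each **query** $q_j$ is a conjunction of threshold propositions. It refits the weights after every round. Accordingly, it scores a candidate query by the part of its output vector that is orthogonal to the earlier queries. The best candidate is sought by branch-and-bound, which needs an upper bound on the scores of all refinements of a search node.

The standard choice is the **tight optimistic estimate**, the best score of any subset of the points in the node (Morishita and Sese, 2000; Grosskreutz et al., 2008). For gradient and extreme gradient boosting, it is attained at a prefix or suffix of one presorted order (Boley et al., 2021), as it is for many scan statistics (Neill, 2012). Orthogonalization destroys this property. Yang et al. retain the gradient order as a heuristic, observe that it is accurate on small random instances, and leave a guarantee open. Later work on oblique rules uses the simpler gradient sum objective (Behzadimanesh et al., 2026).

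Known exact methods give up the linear scan. The objective is a quasi-convex function of $k+2$ linear statistics, so zonotope enumeration (Onn and Rothblum, 2004) computes the estimate in time $n^{O(k)}$ per node. For a related objective with a $K$-valued control variable, Kalofolias et al. (2017) obtain time $O(n^K)$, and near-linear time for two balanced classes.

Here we ask **how many presortings restore the linear scan**. The answer does not depend on the sample size:

| Quality of the bound | Necessary | Sufficient |
|---|---|---|
| some factor independent of $n$ | $2^k$ orders | $2^{k+1}$ orders |
| factor $13$ | $2^k$ orders | $4^{k+1}$ orders |
| factor $1+\delta$, for $k\ge2$ | $(c/\delta)^{k/2}$ sweeps | $(C/\delta)^{k/2}$ sweeps |

A sweep is a scan that may also remove points, and $c,C>0$ are absolute constants. We also settle the worst-case dependence on $n$ in the open question about the original heuristic.

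The upper bounds rest on a geometric fact. Every subspace of dimension $t\ge2$ contains $O(1/\delta)^{t/2}$ vectors that include a $(1+\delta)$-approximate least-squares fit to *every* Boolean vector. The closest results we know concern active regression (Dereziński and Warmuth, 2017; Chen and Price, 2019). Enumerating the labels requested by Chen and Price gives a random list of $2^{O(t/\delta)}$ fits that serves any one vector with constant probability. Our list is deterministic, serves all vectors at once, and has size polynomial in $1/\delta$. To use it, we fix a nuisance parameter so that the score becomes additive, an idea familiar from Dinkelbach (1967) and Speakman et al. (2016).

Sec. 2 defines presorting schemes, Sec. 3 presents the results, and Sec. 4 concludes. Full proofs are in the appendix.

## 2 Bounding by Presorting

We identify subsets of $[n]$ with Boolean vectors, and queries with their outputs on the training data. Let $V=\mathrm{span}\{\mathbf 1,q_1,\dots,q_k\}$ have dimension $t=k+1$. Let $\Pi$ be the orthogonal projection onto $V$, and put $d(q)=\|q-\Pi q\|$. With $g\perp V$ denoting the projected risk gradient, the **orthogonal objective** and its tight optimistic estimate are

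$$\mathrm{obj}(q)=\frac{|g^Tq|}{d(q)+\epsilon},\qquad \mathrm{bnd}(I)=\max_{q\subseteq I}\mathrm{obj}(q).$$

Here $\epsilon\ge0$ is fixed and $0/0=0$. Every $g\perp V$ arises under the squared loss for suitable targets. We include the offset in $V$, whereas the pseudocode of Yang et al. omits it. The remark in Sec. A.4 covers their convention.

**Presorting schemes.** A **sweep** starts from a subset of $[n]$ and flips the membership of points one at a time, each at most once. The sets it visits are its **states**. An **order** is a sweep from $\emptyset$ to $[n]$, so its states are prefixes. An order and its reverse count as two.

A **scheme** is a family of sweeps. It may depend on $V$, $g$ and $\epsilon$, but not on the search node. Its value at a node $I\subseteq[n]$ is

$$\mathrm{val}(I)=\max\{\mathrm{obj}(S\cap I): S\text{ is a state of one of the sweeps}\}.$$

The running sums of Yang et al. handle removals just as they handle insertions. Each sweep therefore costs $O(n+t|I|)$ per node, including filtering.

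A scheme is **$\alpha$-tight** if $\mathrm{bnd}(I)\le\alpha\,\mathrm{val}(I)$ for all $I$. Every $I$ can occur as a node, for example when the inputs are the indicators of the individual points.

**Rule search.** Branch-and-bound starts at the trivial query and evaluates all one-proposition augmentations of each node it expands. It skips redundant nodes and prunes those whose bound does not exceed the best value found so far. For an $\alpha$-tight scheme, the bound $\alpha\,\mathrm{val}$ is **admissible**, so the search returns an optimal query. Pruning with $\mathrm{val}$ itself gives an $\alpha$-approximation.

Yang et al. prune with $\mathrm{val}$ for the two **gradient orders**, which sort by increasing and decreasing $g_i$. Any scheme containing these satisfies

$$|g^Tb|\le \mathrm{val}(I)\,(\|b\|+\epsilon)\qquad\text{for all }b\subseteq I. \tag{1}$$

Indeed, one of the two filtered prefixes $x$ of size $|b|$ has $|g^Tx|\ge|g^Tb|$, and $d(x)\le\|x\|=\|b\|$.

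## 3 Presorting for the Orthogonal Objective

### 3.1 The Gradient Orders

A query can score well by being almost redundant, because its denominator is then small. The gradient orders do not see this, which has the following cost for the search as a whole.

**Proposition 1.** *The value $o_*$ returned by branch-and-bound with the gradient orders satisfies*

$$\mathrm{obj}(q)\le(1+\epsilon)\,3^{(k+1)/2}\,n^{1/4}\,o_*\qquad\text{for every query }q.$$

*Already for $k=1$, there are arbitrarily large instances on which some query has value $\Omega(n^{1/4})\,o_*$.*

This is a worst-case statement, so it is consistent with the experiments of Yang et al.

### 3.2 Bounds Independent of the Sample Size

To repair the bound, we must count the ways of being almost redundant. A $t$-dimensional subspace contains at most $2^t$ Boolean vectors (Odlyzko, 1988). We need a version for vectors *near* the subspace that covers all distances at once. Call $Z\subseteq\{0,1\}^n$ **$L$-separated** if $\|z-z'\|>L\max\{d(z),d(z')\}$ for all distinct $z,z'\in Z$.

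**Proposition 2.** *Let $V$ be any subspace of dimension $t\ge1$. Let $r\ge t$ be an integer and $\kappa=(r+1)/(r+1-t)$. If $L>2\sqrt\kappa$, every $L$-separated set has at most $2^r/(1-4\kappa/L^2)$ elements. In particular, a $4$-separated set has at most $4^t$ elements.*

Now scan the Boolean vectors by nondecreasing $d$, and keep $q$ if its distance from every previously kept vector exceeds $Ld(q)$. This **greedy selection** yields an $L$-separated set of **anchors**, and every $q$ lies within $Ld(q)$ of an anchor. One order per anchor is enough.

**Proposition 3.** *Let $k\ge1$.*

*(a) Every instance has a $13$-tight scheme of at most $4^{k+1}$ orders, an $O(\sqrt k)$-tight scheme of at most $2^{k+2}$ orders, and an $O(\sqrt{k2^k})$-tight scheme of at most $2^{k+1}$ orders.*

*(b) There are arbitrarily large instances on which every $\alpha$-tight scheme of fewer than $2^k$ orders has*

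$$\alpha\ge\frac{\sqrt{n/(2k)}}{40(1+\epsilon)}.$$

*The same holds for schemes of fewer than $2^k/(k+1)$ sweeps.*

For $\epsilon>0$, inequality (1) shows that the gradient orders alone are $(1+\sqrt n/\epsilon)$-tight. Thus additional orders do not improve the worst-case growth in $n$ until there are $2^k$ of them. At twice that number, the dependence on $n$ is gone.

### 3.3 Arbitrarily Tight Bounds

For a **direction** $u\in\mathbb R^n$, consider the sets

$$S_u^\pm(\mu)=\{i:\pm g_i+\mu u_i>0\},\qquad \mu>0. \tag{2}$$

As $\mu$ grows, each point changes membership at most once. For each sign, these sets are therefore states of one sweep, obtained by sorting the ratios $g_i/u_i$. Our main result is that a number of directions independent of $n$ gives any desired accuracy.

**Proposition 4.** *For $k\ge2$ and $0<\delta\le1$, every instance has a $(1+\delta)$-tight scheme of at most $(C/\delta)^{k/2}$ sweeps. It can be constructed deterministically with $(C/\delta)^{k/2}\,n\log n$ real arithmetic operations.*

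*Proof sketch.* For fixed $v\in V$, the quantity $\|q-v\|^2$ is affine in the Boolean vector $q$. Because of this, the two sweeps in direction $v-\mathbf 1/2$ attain at least $|g^Tq|/(\|q-v\|+\epsilon)$. It remains to approximate every $\Pi q$ to within $\sqrt\delta\,d(q)$.

Grids around the anchors at all distance scales would do so at the price of a factor $\log n$. Hardy's inequality shows that the sizes of the grids actually needed are summable over the scales. Finally, (2) is invariant under positive scaling of $u$, which saves one dimension. ∎

The resulting procedure is as follows.

> **Algorithm 1: Admissible Orthogonal Bound**
>
> *Once per boosting round:*
> 1. Compute the anchors of Lemma 8.
> 2. Compute the directions of Sec. A.4.
> 3. Presort the two sweeps (2) for each direction.
>
> *At each node $I$:*
>
> 4. Filter every sweep to $I$ and scan it with running sums.
> 5. Return $1+\delta$ times the largest value seen.

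The number of sweeps is optimal up to the constant $C$, even among sweeps that are not of the form (2).

**Proposition 5.** *For $k\ge1$ and $0<\delta\le1$, there are instances on which every $(1+\delta)$-tight scheme has at least $(c/\delta)^{k/2}$ sweeps.*

In particular, once a single rule has been selected, no number of sweeps independent of $n$ computes $\mathrm{bnd}$ exactly.

### 3.4 Beyond Presorting

Proposition 4 approximates $\mathrm{bnd}$ within any fixed factor greater than one in time $2^{O(k)}n\log n$. The exponential dependence is inherent in the problem.

**Proposition 6.** *Fix $0<\gamma<1/2$. Approximating $\mathrm{bnd}(I)$ within a factor $n^{1/2-\gamma}$ is NP-hard. Under the exponential time hypothesis, it is impossible in time $2^{o(k)}\mathrm{poly}(n)$.*

## 4 Conclusion

The orthogonal objective admits admissible bounds that are arbitrarily close to tight and take time linear in the sample size per node. The necessary price is exponential in the number of rules, the parameter that interpretability already keeps small.

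Our constants are large and we report no experiments, so the practical benefit remains to be tested. Two theoretical questions also remain. One is the exact threshold between $2^k$ and $2^{k+1}$ orders. The other is which conditions on the data lead to far fewer anchors than the worst case.

## A Full Proofs and Auxiliary Statements

Our examples partition the points into **cells** on which all vectors of $V$ are constant. If $q$ selects a fraction $p_j$ of cell $j$, which has size $n_j$, and $v=\Pi q$ has value $v_j$ there, then

$$d(q)^2=\sum_j n_j\big[p_j(1-p_j)+(p_j-v_j)^2\big]. \tag{3}$$

If $V$ contains all cellwise constant vectors, then $v_j=p_j$. Equation (3) implies the following rounding property.

**(R)** If all cells have size $m$ and $d(q)=\theta\sqrt m$ with $\theta<0.1$, then each $p_j$ is within $2\theta^2<0.02$ of a bit $x_j$, and $|v_j-x_j|<0.12$.

### A.1 Proof of Proposition 1

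**Guarantee.** Put $\Gamma=(1+\epsilon)o_*$. Every query $b$ is either evaluated or contained in a pruned node. Using $d(b)\le\|b\|$ in the first case and (1) in the second, we get $|g^Tb|\le\Gamma\sqrt{|b|}$.

Fix a query $q$, and let $a$ range over the nonempty atoms generated by $q_1,\dots,q_k,q$. Each atom is a disjoint union of classes of points with identical inputs, and each such class is a query. Hence $|g^Ta|\le\Gamma|a|$.

By inclusion–exclusion, an atom defined with $\ell$ complements is also a signed sum of $2^\ell$ queries. Hence $\sum_a|g^Ta|\le3^{k+1}\Gamma\sqrt n$.

The vector $q-\Pi q$ is constant on atoms, and $g^Tq=g^T(q-\Pi q)$. Cauchy–Schwarz gives

$$(g^Tq)^2\le d(q)^2\sum_a\frac{(g^Ta)^2}{|a|}\le d(q)^2\,3^{k+1}\Gamma^2\sqrt n .$$

**Example.** Let $T=6(1+\epsilon)$. There are two cells, $E$ and $A$, with $n=7m^2+m$ points in total.

- $E$ consists of $m$ groups. Each has one point of gradient $1$ and $m$ *bulk* points of gradient $-1/m$. Let $B$ be the set of all bulk points.
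- $A$ consists of parts $A_0,A_1,A_2$ of size $2m^2$. In each of $A_1$ and $A_2$, half the gradients are $2/m$ and half are $-2/m$. In $A_0$, one point $y$ has gradient $T$, one has $-T$, and the rest have $0$.

The binary inputs are the indicators of the groups, of $\{y\}$, and of $P_i=B\cup A_i$ for $i=1,2$. The selected rule is $q_1=A$, the conjunction of the negated group indicators. Both cells have gradient sum zero, so $g\perp V$. By (3), the query $B=P_1\cap P_2$ has value at least $m/(\sqrt m+\epsilon)=\Omega(n^{1/4})$.

After the root is expanded, the best value is at least $\mathrm{obj}(\{y\})\ge6$. Consider a node $B'\cup A_i$ with $B'\subseteq B$ and $i\in\{1,2\}$. A nonempty gradient prefix of it has $a\le2m^2$ points of $A_i$. It has at most $a$ bulk points, because these come after $m^2$ points of $A_i$. Its value is therefore at most

$$\frac{3a/m}{\sqrt{2a/3}}\le3\sqrt3<6.$$

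All such nodes are pruned. Every nonempty conjunction now falls under the first applicable case below.

1. It contains an unnegated group or $y$ indicator. Then $|g^Tq|\le T$.
2. It mentions neither $P_1$ nor $P_2$. It then consists of whole groups together with $A$ or $A\setminus\{y\}$, so again $|g^Tq|\le T$.
3. It does not contain both $P_1$ and $P_2$ unnegated. Up to the point $y$, it selects one or two of the three parts of $A$. Thus $d(q)=\Omega(m)$ and $|g^Tq|\le m+T$.
4. It contains both. The node preceding the addition of the second has the form $B'\cup A_i$, so the conjunction is never generated.

By (3), $d(q)^2\ge1/2$ whenever $q\notin V$. Cases 1–3 therefore have value $O(1)$, and so $o_*=O(1)$. ∎

### A.2 Proof of Proposition 2

We use Theorem 1.1 of Guruswami and Sinop (2012). For any real matrix $X$ and integers $r\ge t\ge1$, there are a set $J$ of at most $r$ columns and a matrix $M$ with

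$$\|X-X_JM\|_F^2\le\frac{r+1}{r+1-t}\min_{\mathrm{rank}\,Y\le t}\|X-Y\|_F^2 .$$

Let $Z$ be $L$-separated. The separation inequalities are strict, so we can choose $w_z>d(z)$ such that still $\|z-z'\|>L\max\{w_z,w_{z'}\}$. Let $X$ have rows $z/w_z$. Projecting the rows onto $V$ shows that the minimum above is at most $|Z|$. The errors $e_z=\|z-M^Tz_J\|/w_z$ thus satisfy $\sum_z e_z^2\le\kappa|Z|$.

Two distinct vectors that agree on $J$ cannot both have error at most $L/2$, by the triangle inequality. So at least $|Z|-2^r$ errors exceed $L/2$, which gives

$$(|Z|-2^r)L^2/4\le\kappa|Z|.$$

Rearranging proves the bound. For the last claim, take $r=2t-1$, so that $\kappa=2$. ∎

### A.3 Proof of Proposition 3

**(a)** Let $Z$ be the greedy selection with parameter $L\ge1$. It contains $\mathbf 0$ and $\mathbf 1$. Use the two gradient orders and, for every other $z\in Z$, an order that lists the points of $z$ first. These are $|Z|$ orders, and every anchor is a state.

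Given $q\subseteq I$, choose an anchor $z$ within $Ld(q)$ of $q$ and put $x=z\cap I$. Then $\|q-x\|\le Ld(q)$, and so $d(x)\le(L+1)d(q)$. Applying (1) to $q\setminus x$ and $x\setminus q$,

$$|g^Tq|\le|g^Tx|+|g^T(q\setminus x)|+|g^T(x\setminus q)|\le\mathrm{val}(I)\big((3L+1)d(q)+3\epsilon\big).$$

The scheme is thus $(3L+1)$-tight. Proposition 2 gives the three counts:

- $L=4$ gives $|Z|\le4^t$.
- $r=t$ and $L^2=8(t+1)$ give $|Z|\le2^{t+1}$.
- $r=t$ and $L^2=4(t+1)(2^t+2)$ give $|Z|<2^t+1$.

**(b)** Take cells $A_j^0,A_j^1$ for $j\in[k]$, each of even size $m$. Let $V$ consist of the cellwise constant vectors for which $v(A_j^0)+v(A_j^1)$ is independent of $j$. This space has dimension $k+1$, contains $\mathbf 1$, and is spanned by the sets $a_s=\bigcup_jA_j^{s_j}$, $s\in\{0,1\}^k$. Hence $k$ of these sets can serve as the selected rules.

Fix points $y^0\in A_1^0$ and $y^1\in A_1^1$, and let

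$$g=e_{y^0}+e_{y^1}-\tfrac1m\mathbf 1_{A_1^0\cup A_1^1}.$$

In each cell fix a half $H_j^b$ that avoids both points. Let $H$ be the union of these halves, and put $I_s=(a_s\cup H)\setminus\{y^0,y^1\}$. The set $a_s\setminus\{y^0,y^1\}$ differs from a vector of $V$ in one point, so $\mathrm{bnd}(I_s)\ge1/(2+2\epsilon)$.

Say that a state $S$ *serves* $s$ if $q=S\cap I_s$ has value above $20/\sqrt m$. Since $|g^Tq|\le2$, this forces $d(q)=\theta\sqrt m$ with $0<\theta<0.1$. By (R), the integers $x_j^0+x_j^1$ lie within $0.24$ of a common number, so they are equal.

They are not all zero, since then $|g^Tq|\le4\theta^2$ and $\mathrm{obj}(q)\le4\theta/\sqrt m$. Also $x_j^{1-s_j}=0$, since $I_s$ contains only half of that cell. Hence $x_j^{s_j}=1$ for every $j$. As $H\subseteq I_s$, the state $S$ contains more than 96% of $H_j^{s_j}$ and less than 4% of $H_j^{1-s_j}$.

States serving different strings are therefore not nested, so an order serves at most one string. Along a sweep, each bit $s_j$ can change at most once, since a change flips over 92% of $H_j^0$. So a sweep serves at most $k+1$ strings. Under either hypothesis some string is not served, and then $\alpha\ge\sqrt m/(40(1+\epsilon))$. ∎

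### A.4 Proof of Proposition 4

**Lemma 7.** *Suppose $v=\mathbf 1/2+\lambda u\in V$ with $\lambda>0$, and the scheme contains the sweeps (2) for $u$. Then $\mathrm{val}(I)\ge|g^Tq|/(\|q-v\|+\epsilon)$ for all $q\subseteq I$.*

*Proof.* We may assume $g^Tq>0$, so that $s=\|q-v\|>0$. Put $a=g^Tq/(s+\epsilon)$ and $\nu=a/(2s)$.

For Boolean $x$ we have $\|x-v\|^2=\|v\|^2-2\lambda u^Tx$. Hence $x=I\cap S_u^+(2\lambda\nu)$ maximizes $g^Tx-\nu\|x-v\|^2$ over the subsets of $I$. Comparing with $q$, and writing $s'=\|x-v\|\ge d(x)$,

$$g^Tx\ge a\epsilon+a\,\frac{s^2+s'^2}{2s}\ge a(s'+\epsilon).$$

The middle expression is positive, so $x\notin V$ and $\mathrm{obj}(x)\ge a$. ∎

We use two standard grid coverings. In dimension $\ell$, cubes of side $2r/\sqrt\ell$ have circumradius $r$, and the unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$. Counting cubes by volume shows the following.

- A ball of radius $R\ge r$ has an $r$-net of at most $(7R/r)^\ell$ points.
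- For $\ell\ge2$ and $r\le1$, the unit sphere has an $r$-net of $O(1/r)^{\ell-1}$ points.

Both nets can be listed coordinate by coordinate.

**Lemma 8.** *For any subspace $V$ of dimension $t$, one can compute in time $2^{O(t)}n\log n$ a set $Z$ of at most $4^t$ Boolean vectors such that every Boolean $q$ is within $40\,d(q)$ of $Z$.*

*Proof.* For $s=\sqrt n,\sqrt n/2,\dots$, stopping at the first $s<1/12$, we build sets $Y_s$ of Boolean vectors with three properties:

1. Every $y\in Y_s$ has $d(y)\le2s$.
2. Distinct members are more than $8s$ apart.
3. Every $q$ with $d(q)\le s$ is within $12s$ of $Y_s$.

Properties 1 and 2 imply $|Y_s|\le4^t$ by Proposition 2. Start with $Y_{\sqrt n}=\{\mathbf 0\}$.

Given $Y_{2s}$, take an $s$-net of the ball in $V$ of radius $24s$ around $\Pi y$, for each $y\in Y_{2s}$. Round each net point to a nearest Boolean vector and discard the results with $d>2s$. Let $Y_s$ be a maximal subset of the rest with property 2.

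To check property 3, let $d(q)\le s$. Then $\Pi q$ lies in one of the balls, so some net point is within $2s$ of $q$. Its rounding is within $2s$ of that net point. The rounding therefore survives the discard and is within $4s$ of $q$. Maximality gives property 3.

Every $q$ now has a $y\in\bigcup_sY_s$ with $\|q-y\|\le24d(q)$ and $d(y)\le4d(q)$. If $d(q)$ is at most the last $s$, then $q$ itself belongs to the last set. Otherwise use the level with $s/2<d(q)\le s$.

Let $Z$ be the greedy selection from $\bigcup_sY_s$ with $L=4$. Then $|Z|\le4^t$, and $q$ is within $24d(q)+4d(y)\le40d(q)$ of $Z$. Each of the $O(\log n)$ levels, including its share of the final selection, costs $2^{O(t)}n$. ∎

**Lemma 9.** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension $\ell\ge2$ with projection $\Pi_U$, and let $0<\theta\le1$. There is an explicit set $W_U\subseteq U$ of size at most $1+16\ell(28/\theta)^\ell$ with the following property. If $w\in\{0,\pm1\}^n$ and $x\in U$ satisfy $\|x\|\le2\|\Pi_Uw\|$, then $x$ is within $\theta\|w\|$ of $W_U$.*

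*Proof.* Let $\rho_1\ge\rho_2\ge\cdots$ be the sorted norms $\|\Pi_Ue_i\|$, padded with zeros, so that $\sum_i\rho_i^2=\ell$. Put $R_m=\rho_1+\dots+\rho_m$ and $a_j=\min\{1,2^{-j}R_{4^j}\}$ for $j\ge1$.

Hardy's inequality states that $\sum_m(R_m/m)^2\le4\sum_i\rho_i^2$. The terms with $4^j\le m<2\cdot4^j$ contribute at least $a_j^2/4$. Hence

$$\sum_ja_j^\ell\le\sum_ja_j^2\le16\ell .$$

Let $W_U$ contain $\mathbf 0$ and, for each $j$ with $a_j>\theta/4$, a $\theta2^{j-1}$-net of the ball in $U$ of radius $2^{j+1}a_j$ around $\mathbf 0$. That net has at most $(28a_j/\theta)^\ell$ points, which gives the size bound.

The case $w=\mathbf 0$ is trivial. Otherwise $2^{j-1}\le\|w\|<2^j$ for some $j\ge1$. Then $w$ has fewer than $4^j$ nonzero entries, so $\|\Pi_Uw\|\le2^ja_j$ and $\|x\|\le2^{j+1}a_j$. If $a_j\le\theta/4$, the point $\mathbf 0$ is close enough. Otherwise the $j$-th net contains a suitable point. ∎

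**The directions.** Let $\theta=\sqrt\delta/120$ and take $Z$ from Lemma 8. We use:

- the direction $\mathbf 0$ and a $\theta$-net of the unit sphere of $V$;
- for each $z\in Z$ with $y=\Pi z-\mathbf 1/2\ne\mathbf 0$, the set $y+W_U$, where $U=V\cap y^\perp$ has dimension $k$.

There are $O(1/\delta)^{k/2}$ directions. Computing them and sorting their sweeps takes the claimed time.

Fix a Boolean $q$. We find a direction $u$ and $\lambda>0$ with

$$\|\Pi q-\mathbf 1/2-\lambda u\|\le\sqrt\delta\,d(q). \tag{4}$$

Write $q=z+w$ with $z\in Z$ and $\|w\|\le40d(q)$, and put $y=\Pi z-\mathbf 1/2$. Then $\Pi q-\mathbf 1/2=y+\Pi w$.

If $\|w\|\ge\|y\|/2$, this vector has norm at most $3\|w\|\le120d(q)$. When it is zero, take $u=\mathbf 0$. Otherwise let $\lambda$ be its norm and take $u$ from the sphere net.

If $\|w\|<\|y\|/2$, then $y+\Pi w=\lambda y+\Pi_Uw$ with $\lambda=1+w^Ty/\|y\|^2\in[1/2,3/2]$. Lemma 9 gives $\omega\in W_U$ within $\theta\|w\|$ of $\Pi_Uw/\lambda$. For $u=y+\omega$, the error in (4) is at most $60\theta\,d(q)$.

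In both cases $v=\mathbf 1/2+\lambda u$ lies in $V$, and Pythagoras gives $\|q-v\|^2\le(1+\delta)d(q)^2$. Lemma 7 now yields $\mathrm{obj}(q)\le(1+\delta)\mathrm{val}(I)$ whenever $q\subseteq I$. ∎

**Remark.** For any subspace $V$ of dimension $t\ge2$, the set $\Pi Z+W_V$ with $\theta=\sqrt\delta/40$ contains a point within $\sqrt\delta\,d(q)$ of every $\Pi q$. This is the geometric fact stated in Sec. 1.

If the offset is omitted from $V$, then $t=k$. Applying Lemma 7 with $u=v-\mathbf 1/2$ for each $v$ in this set again gives Proposition 4. The upper bounds of Propositions 1 and 3 hold by the same proofs. The lower bounds hold with the trivial query counted as one more rule.

### A.5 Proof of Proposition 5

By decreasing $c$, we may assume that $\delta$ is below any fixed positive constant. First let $\epsilon=0$.

**Instance.** Take $t=k+1$ cells of size $N=100m$, where $m\ge1/\sqrt\delta$, and let $V$ be the space of cellwise constant vectors. Each cell has $40m$ *core* points of gradient $1$ and $m$ *probes* of gradients $1/m,2/m,\dots,1$. Its other points make the gradient sum of the cell zero.

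For $p\in\{30m,\dots,40m\}^t$, the node $I_p$ contains all probes and $p_j$ core points of cell $j$. Call $q\subseteq I_p$ *good* if $\mathrm{obj}(q)\ge\mathrm{bnd}(I_p)/(1+\delta)$. We show that the probes of a good set nearly determine $p$.

Write $\langle\cdot\rangle$ for the average over cells. Write $a\approx b$ if $\langle|a-b|\rangle=O(\sqrt\delta)$, with an absolute constant.

**Good sets are nearly threshold sets.** Let $q$ be good and $v=\Pi q$. Put

$$G=g^Tq,\qquad D=d(q)^2=n\langle v(1-v)\rangle,\qquad \mu=\frac G{2D},\qquad \tau_j=\mu(1-2v_j).$$

Since $v_j\le0.41$, we have $D\ge0.59G$. Thus $\mu$ and all $\tau_j$ lie in $(0,0.85)$. For $x\subseteq I_p$ define

$$F(x)=g^Tx-\mu\|x-v\|^2=\sum_{i\in x}(g_i-\tau_{j(i)})-\mu\|v\|^2,$$

where $j(i)$ is the cell of $i$. Then $F(q)=G/2$, whereas every $x$ satisfies

$$F(x)\le g^Tx-\mu d(x)^2\le\frac{\mathrm{obj}(x)^2}{4\mu}\le(1+\delta)^2\frac G2 .$$

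Comparing $q$ with the maximizer $\hat q=\{i\in I_p:g_i>\tau_{j(i)}\}$ gives

$$\sum_{i\in q\triangle\hat q}|g_i-\tau_{j(i)}|\le\tfrac32\delta G\le\delta n .$$

In each cell, at most $2\sqrt\delta\,m+1$ points of $I_p$ have gradient within $\sqrt\delta$ of the threshold. Hence $|q\triangle\hat q|\le2\sqrt\delta\,n$. If $b_j$ is the number of probes of $q$ in cell $j$, it follows that

$$\tau\approx1-b/m,\qquad v\approx(p+b)/N,\qquad\langle v\rangle\ge0.29. \tag{5}$$

**The probes determine the node.** The sum $R=\sum_{i\in q}(1-g_i)\le n/100$ depends only on the probes of $q$, and $G=n\langle v\rangle-R$. By concavity, $D\le n\langle v\rangle(1-\langle v\rangle)$. Therefore

$$\mu\ge\frac{\langle v\rangle-0.01}{2\langle v\rangle(1-\langle v\rangle)}\ge\frac{28/29}{1.42}>\frac23 .$$

Substituting $v_j=(1-\tau_j/\mu)/2$ into $G=2\mu D$ gives

$$\mu+\frac{\langle\tau(1-\tau)\rangle}{\mu}=1-\frac{2R}n. \tag{6}$$

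For fixed $\tau$, the left side has slope at least $7/16$ in $\mu$ on $[2/3,\infty)$.

Suppose good sets $q\subseteq I_p$ and $q'\subseteq I_{p'}$ differ in at most $\sqrt\delta\,n$ probes. Then $b/m\approx b'/m$ and $R/n\approx R'/n$. By (5), $\tau\approx\tau'$. By (6), $\mu\approx\mu'$, and hence $v\approx v'$. Using (5) again gives $\|p-p'\|_1=O(\sqrt\delta\,n)$.

**Counting.** All nodes contain all probes. Split each sweep into $O(1/\sqrt\delta)$ stretches, each with at most $\sqrt\delta\,n$ probe flips. The vectors $p$ for which one stretch supplies a good set lie in an $\ell_1$-ball of radius $\rho=O(\sqrt\delta\,tm)$. Such a ball contains at most

$$\frac{(2\rho+t)^t}{t!}=O(\sqrt\delta\,m)^t$$

integer points. There are more than $(10m)^t$ vectors $p$, so the number of sweeps is at least $\sqrt\delta\cdot\Omega(1/\sqrt\delta)^{k+1}\ge(c/\delta)^{k/2}$.

**Positive $\epsilon$.** For $\epsilon=0$, a maximizer $x\subseteq I_p$ satisfies $0.3\sqrt n\le\mathrm{obj}(I_p)\le\mathrm{obj}(x)\le d(x)/0.59$. Thus $d(x)=\Omega(\sqrt n)$, uniformly in $p$. For large $m$, a fixed $\epsilon>0$ therefore lowers $\mathrm{bnd}(I_p)$ by at most a factor $1+\delta$, and it raises no objective value. A $(1+\delta)$-tight scheme for $\epsilon$ is then $(1+3\delta)$-tight for $\epsilon=0$ on these nodes, and the argument above applies. ∎

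### A.6 Proof of Proposition 6

Given $k$ Boolean variables and $M$ triples of distinct variables, consider deciding whether some assignment has exactly two ones in every triple. Up to complementation, this is positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). The reduction from 3-SAT has linear size. By the sparsification lemma (Impagliazzo et al., 2001), the exponential time hypothesis therefore excludes time $2^{o(k)}$.

Create cells of size $m\ge2$: a cell $X_j$ per variable, a cell $C_{abc}$ per triple, and one further cell $W$. Rule $q_j$ covers $X_j$ and the cells of the triples containing $j$. Then $V$ consists of the cellwise constant vectors satisfying

$$v(C_{abc})=v(X_a)+v(X_b)+v(X_c)-2v(W). \tag{7}$$

Fix $y\in W$. Let $g=e_y-\mathbf 1_W/m$ and $I=(W\setminus\{y\})\cup X_1\cup\dots\cup X_k$.

A valid assignment gives a Boolean vector in $V$ that is one on $W$ and zero on all triple cells. Removing $y$ from it shows that $\mathrm{bnd}(I)\ge1/(2+2\epsilon)$.

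Conversely, suppose $q\subseteq I$ has value above $10/\sqrt m$. Let $p=|g^Tq|$ be the fraction of $W$ that it selects. Then $d(q)<\sqrt m/10$. Also $p>1/2$, since otherwise (3) gives $d(q)^2\ge mp/2$ and $\mathrm{obj}(q)\le1/\sqrt m$.

By (R), the cell $W$ rounds to one, the triple cells round to zero, and the variable cells round to bits $x_j$. Equation (7) gives $|x_a+x_b+x_c-2|\le6\cdot0.12<1$ for every triple. So $x$ is a valid assignment.

The gap between the two cases is at least $\sqrt m/(20+20\epsilon)$. Choose $m=(k+M+1)^{\lceil1/\gamma\rceil}$. Then $n\le m^{1+\gamma}$ is polynomial in the input size, and $n^{1/2-\gamma}\le m^{(1-\gamma)/2}$ is smaller than the gap for all large inputs. The number of rules is $k$, which proves both claims. ∎
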